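# Exact Termination and Oracle Complexity of Successive Convex Approximations to Cardinality-Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

This paper concerns the successive convex approximation method of Zheng, Sun, Li and Sun, which replaces the cardinality constraint of a convex quadratic program by the DC constraint $\sum_i\min\{1,|x_i|/t\}\le K$. Its cluster points are known to be KKT points of this approximation problem. We bound the number of iterations after which it stops at an exact KKT point, and after which a refinement stops at an exact local minimizer of that problem.

Suppose that the quadratic form has smallest eigenvalue $\alpha>0$. Suppose also that the linear constraints consist of a system of rank $m$ and of simple bounds that admit zero and have magnitudes outside $[t,2t)$. For rational data, the bound is then $2^{O(m)}$ times a polynomial in the input size, the condition number and $\Delta/(\alpha t^2)$, where $\Delta$ is the initial gap to the convex relaxation. No constraint qualification or nondegeneracy is assumed.

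For any convex quadratic objective and any polytope of $\ell_1$-diameter $D$, the refinement needs $O(1+\frac{D}{\varepsilon t}\log\frac{\Delta}{\delta})$ iterations to reach either a $\delta$-optimal point or a local minimizer for thresholds and budget perturbed by at most $\varepsilon t$. We also give lower bounds for all randomized methods that access the polytope through convex subproblems. Exponential dependence on $m$ is unavoidable, and the second bound is optimal up to a polylogarithmic factor when $D/t$ exceeds a polylogarithmic threshold.

*Key words:* Quadratic program; cardinality constraint; DC approximation; finite termination; oracle complexity

## 1. Introduction

Portfolio selection, subset selection and compressed sensing all lead to problems of the form

$$(P)\qquad \min\ q(x):=x^TQx+c^Tx\quad\text{s.t.}\quad \|x\|_0\le K,\ \ x\in X,$$

where $Q$ is symmetric positive semidefinite, $X\subseteq\Re^n$ is a polyhedron and $0<K<n$ is an integer. The problem is NP-hard (Bienstock (1996)). Local methods have been built on several continuous formulations (see Burdakov et al. (2016); Gotoh et al. (2018); Jiang et al. (2019)).

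Zheng et al. (2012) use the capped $\ell_1$ function (see also Zhang (2010)) with a threshold $t>0$:

$$(P_t)\qquad \min\ q(x)\quad\text{s.t.}\quad \phi(x,t):=\sum_{i=1}^n\min\{1,|x_i|/t\}\le K,\ \ x\in X.$$

Here $\phi$ is a difference of convex (DC) functions. Their successive convex approximation (SCA) method repeatedly linearizes its concave part, and their main theorem states that every cluster point is a KKT point of $(P_t)$. Zheng et al. (2014) treat general convex programs.

Finite termination of polyhedral DC algorithms is classical, because there are finitely many linearizations (Pham Dinh and Le Thi (1997); Le Thi et al. (2015)). For $(P_t)$ this argument gives $n^{O(K)}$ iterations. Pang et al. (2017) obtain B-stationary cluster points of DC programs, under a constraint qualification, by examining all nearly active pieces. Yu et al. (2021) prove asymptotic rates under Kurdyka–Łojasiewicz assumptions.

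The closest nonasymptotic results concern approximate stationarity. Boob et al. (2020) find $\varepsilon$-KKT points under a concave sparsity constraint in $O(1/\varepsilon)$ iterations. They require bounded multipliers and a smooth concave part, which excludes $\phi$. For general DC constraints, Yurtsever and Sra (2022) show that one of the first $k$ subproblems offers a decrease of only $O(1/k)$. This does not imply local optimality.

Exact polynomial algorithms are known for certain *penalized* problems whose Hessian has nonpositive off-diagonal entries (Gómez et al. (2023); see also He et al. (2024)). We know of no earlier polynomial bound for exact termination on $(P_t)$.

In this paper we prove the following results. Throughout, $q^\circ=\min_Xq$ is assumed finite, a feasible point $x^0$ of $(P_t)$ is given, and $\Delta=q(x^0)-q^\circ>0$.

1. Let $\alpha=\lambda_{\min}(Q)>0$ and $\kappa=\max_iQ_{ii}/\alpha$. Let $X$ be given by constraints of rank $m$ and simple bounds as in Assumption 1. For $0<\delta\le\Delta$, within
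$$2^{O(m)}\Big(\frac{\Delta}{\alpha t^2}+\kappa K\log\frac{\kappa n\Delta}{\delta}\Big)$$
iterations the unmodified SCA method stops at an exact KKT point or comes within $\delta$ of the global optimum of $(P_t)$. A refined method obeys the same bound and stops only at exact local minimizers (Theorem 1).
2. If $X=\Re^n$, the refined method has a bound that does not involve $t$ and allows singular $Q$ (Theorem 2). For rational data, both theorems give exact termination with $\log(\Delta/\delta)$ replaced by a polynomial in the input size (Corollary 1).
3. For every polytope and every positive semidefinite $Q$, we bound the work needed to reach a nearly optimal point or a local minimizer of a slightly perturbed problem (Theorem 3).
4. In an oracle model, the factor $2^{O(m)}$ cannot be made subexponential. In the same model, the third bound is nearly optimal unless $D/t$ is polylogarithmically small (Theorem 4).

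The main idea is as follows. While the iterates and gradients move little, the optimality conditions keep the changing part of the linearization close to a subspace of dimension at most $m+1$. Only $3^{m+1}$ linearizations fit near such a subspace, so substantial progress must occur at regular intervals.

Section 2 collects properties of the DC approximation. Section 3 presents the methods and their iteration bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Properties of the Piecewise Linear DC Approximation

In this section, we describe the subproblems and their optimality conditions. Let $F_t$ be the feasible set of $(P_t)$, let $v(\cdot)$ denote an optimal value, and let $e$ be the all-one vector. Write $\|d\|_Q=(d^TQd)^{1/2}$.

With $g(x)=\sum_i(|x_i|-t)^+$ we have $t\phi(x,t)=\|x\|_1-g(x)$. For $\xi\in[-1,1]^n$ define

$$U(x,\xi)=\sum_i\big(|x_i|-\xi_ix_i+t|\xi_i|\big),$$

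$$E(x,\xi)=U(x,\xi)-t\phi(x,t)=\sum_i\big[(|x_i|-t)^+-\xi_ix_i+t|\xi_i|\big].\tag{1}$$

Each summand in these two sums is convex and 2-Lipschitz in $x_i$. Consider

$$(CP(\xi))\qquad \min\ q(x)\quad\text{s.t.}\quad U(x,\xi)\le tK,\ \ x\in X.$$

This becomes a convex quadratic program after adding variables $z_i\ge\pm x_i$. It is bounded below, so it has a solution whenever it is feasible. For $\xi\in\partial g(y)$ we have $U(x,\xi)=\|x\|_1-g(y)-\xi^T(x-y)$, which gives the subproblem of Zheng et al. (2012). Put $\Xi(x)=\partial g(x)\cap\{0,\pm1\}^n$.

**Lemma 1** (i) *The summands of (1) are nonnegative, and all vanish if $\xi\in\partial g(x)$. Hence the feasible set of $(CP(\xi))$ lies in $F_t$ and contains every $x\in F_t$ with $\xi\in\partial g(x)$.*

(ii) *A point $x\in F_t$ that solves $(CP(\xi))$ for all $\xi\in\Xi(x)$ is a local minimizer of $(P_t)$.*

*Proof.* The conjugate of $(|z|-t)^+$ equals $t|\xi|$ on $[-1,1]$, so (i) is the Fenchel–Young inequality. For $y\in F_t$ close to $x$ we have $\emptyset\ne\Xi(y)\subseteq\Xi(x)$. Thus $y$ is feasible for a subproblem solved by $x$, and $q(y)\ge q(x)$. □

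A point $x\in F_t$ is a *KKT point* if $0\in\nabla q(x)+N_X(x)+\mu\,\partial\phi(x,t)$ and $\mu(\phi(x,t)-K)=0$ for some $\mu\ge0$. Here $N_X$ is the normal cone and $\partial\phi$ is Clarke's generalized gradient. The last assertion of the next lemma is due to Zheng et al. (2012).

**Lemma 2** *Let $x$ solve $(CP(\xi))$. There is $\lambda\ge0$ such that*

$$0\in\nabla q(x)+N_X(x)+\lambda(\partial\|x\|_1-\xi),\qquad\lambda(U(x,\xi)-tK)=0,\tag{2}$$

$$q(x)-q(y)\le\lambda\big(U(y,\xi)-tK\big)-\|y-x\|_Q^2\qquad\forall y\in X.\tag{3}$$

*If also $\xi\in\partial g(x)$, then $x$ is a KKT point of $(P_t)$.*

*Proof.* The constraints are polyhedral, so (2) holds without a constraint qualification. It gives $\nabla q(x)^T(x-y)\le\lambda(U(y,\xi)-tK)$ on $X$, and expanding $q$ at $x$ yields (3).

If $\xi\in\partial g(x)$, then $U(x,\xi)=t\phi(x,t)$, and a coordinatewise check gives $\partial\|x\|_1-\xi\subseteq t\,\partial\phi(x,t)$. Take $\mu=t\lambda$. □

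## 3. Successive Convex Approximation Methods

In this section, we state the two methods, bound the time to exact termination, and then turn to general polytopes.

### 3.1 Basic and Refined SCA Methods

The first method is that of Zheng et al. (2012) with zero stopping tolerance.

**Algorithm 1 (Basic SCA Method)**

*Step 0.* Set $k:=0$.

*Step 1.* Let $\xi_i^k$ be $\mathrm{sign}(x_i^k)$, $\frac12\mathrm{sign}(x_i^k)$ or $0$ according as $|x_i^k|$ is greater than, equal to or less than $t$.

*Step 2.* If $x^k$ solves $(CP(\xi^k))$, stop. Otherwise let $x^{k+1}$ be a solution, increase $k$ by one and return to Step 1.

The second method tries the different pieces that meet at the current point, as Pang et al. (2017) do.

**Algorithm 2 (Refined SCA Method)**

*Step 0.* Compute $q^\circ$ and set $k:=0$.

*Step 1.* If $q(x^k)=q^\circ$ or $\Xi(x^k)\subseteq\{\xi^0,\dots,\xi^{k-1}\}$, stop. Otherwise choose $\xi^k\in\Xi(x^k)\setminus\{\xi^0,\dots,\xi^{k-1}\}$.

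*Step 2.* Let $x^{k+1}$ solve $(CP(\xi^k))$, increase $k$ by one and return to Step 1.

Step 1 requires listing at most $k+1$ elements of the product set $\Xi(x^k)$.

**Lemma 3** *Let $x^0,\dots,x^N$ be iterates of either algorithm. Then $\xi^0,\dots,\xi^{N-1}$ are distinct and*

$$q(x^k)-q(x^{k+1})\ge d_k^2,\qquad d_k:=\|x^{k+1}-x^k\|_Q.\tag{4}$$

*Algorithm 1 stops at a KKT point, and Algorithm 2 at a local minimizer, of $(P_t)$.*

*Proof.* By Lemma 1, $x^k$ is feasible for $(CP(\xi^k))$, so (3) gives (4). In Algorithm 1 the values $v(CP(\xi^k))=q(x^{k+1})$ strictly decrease, and Algorithm 2 forbids repetitions. Hence the $\xi^k$ are distinct and both methods stop.

Lemma 2 applies to the output of Algorithm 1. In Algorithm 2, if $\xi^j\in\Xi(x^k)$ with $j<k$, then $x^k$ is feasible for $(CP(\xi^j))$ and $q(x^k)\le q(x^{j+1})$. So $x^k$ solves that problem. The output therefore minimizes $q$ over $X$ or satisfies Lemma 1(ii). □

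**Example 1** Let $t=1$, $K=2$ and $X=[-3,3]^3$. For the objective $\sum_i(x_i-\frac32)^2$, Algorithm 1 stops at $x^0=(1,\frac12,\frac12)$, where (2) holds with $\lambda=2$. Increasing $x_1$ is feasible and lowers the objective, so the refinement is needed for local optimality.

We do not use the additional inequalities $|x_i|-\xi_ix_i+t|\xi_i|\le t$ of Zheng et al. (2012). With them, the objective $(x_1-2)^2+x_2^2+x_3^2$ and the start $x^0=0$ lead to a stop at $(1,0,0)$, which is not a KKT point.

### 3.2 Exact Termination

**Assumption 1** *$Q$ is positive definite, and $X=\{x\mid Ax\le b,\ l\le x\le u\}$ with $\operatorname{rank}A=m$ and $-l_i,u_i\in[0,t)\cup[2t,+\infty]$ for all $i$.*

Every polyhedron has such a description, since any other bound can be moved into $A$. Put

$$\alpha=\lambda_{\min}(Q),\quad\beta=\max_iQ_{ii},\quad\kappa=\beta/\alpha,\quad B=3^{m+1}+1,\quad C=64(m+2)^2B.$$

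Let $\lambda_k$ be a multiplier from Lemma 2 for the solution $x^{k+1}$ of $(CP(\xi^k))$.

The next lemma is the key step. It uses a robust form of the fact that a low-dimensional subspace contains few sign vectors (Odlyzko (1988)). The robustness comes from the standard maximum-determinant choice of a basis (see Awerbuch and Kleinberg (2008)).

**Lemma 4** *Under Assumption 1, let $x^a,\dots,x^{a+B}$ be iterates of either algorithm, and let $\lambda=\min_{a\le k<a+B}\lambda_k$. Then*

$$q(x^a)-q(x^{a+B})\ge\min\Big\{\frac{\alpha t^2}{B},\ \frac{\lambda^2}{C\beta}\Big\}.$$

*Proof.* Let $\ell=\sum_{k=a}^{a+B-1}d_k$. By (4) and the Cauchy–Schwarz inequality, the left side is at least $\ell^2/B$. If the claim fails, then $\lambda>0$ and

$$\ell<\sqrt\alpha\,t,\qquad\eta:=\frac{2\sqrt\beta\,\ell}{\lambda}<\frac1{4(m+2)}.\tag{5}$$

Let $J$ be the set of indices $i$ for which $\xi_i^a,\dots,\xi_i^{a+B-1}$ are not all equal. It is nonempty by Lemma 3. For $i\in J$, the convex hull of $x_i^a,\dots,x_i^{a+B}$ contains $\sigma_it$ for some $\sigma_i\in\{\pm1\}$, since otherwise the subgradient would be constant on it. By (5) this interval has length less than $t$. Hence $0<\sigma_ix_i^k<2t$ for $a\le k\le a+B$.

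Because $\sigma_it\in[l_i,u_i]$, Assumption 1 shows that neither bound on $x_i$ is active at these iterates. For $a\le k<a+B$, condition (2) therefore gives a vector $\pi^k$ with

$$\nabla_Jq(x^{k+1})+(A^T\pi^k)_J+\lambda_kw^k=0,\qquad w^k:=\sigma-\xi_J^k.$$

Note that $\sigma_iw_i^k\in\{0,\frac12,1\}$.

Let $V\subseteq\Re^J$ be spanned by $\nabla_Jq(x^a)$ and all vectors $(A^T\pi)_J$. Its dimension $r$ is at most $m+1$. Set $v^k=-[\nabla_Jq(x^a)+(A^T\pi^k)_J]/\lambda_k\in V$. Since $\|Qd\|_\infty\le\sqrt\beta\,\|d\|_Q$ for every $d$,

$$\|w^k-v^k\|_\infty\le2\|Q(x^{k+1}-x^a)\|_\infty/\lambda_k\le\eta.$$

Take a matrix whose columns form a basis of $V$, and choose a set $I$ of $r$ rows with largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Thus $\|v\|_\infty\le\sum_{i\in I}|v_i|$ for all $v\in V$. If $r=0$, take $I=\emptyset$.

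Since $B>3^r$, there are $j\ne k$ with $w_I^j=w_I^k$. Then $\|v^j-v^k\|_\infty\le2r\eta$, and so $\|w^j-w^k\|_\infty\le2(r+1)\eta<\frac12$. This forces $w^j=w^k$, hence $\xi^j=\xi^k$, contradicting Lemma 3. □

We next show that a small multiplier certifies approximate global optimality. Similar estimates appear in the analysis of greedy sparse approximation (Shalev-Shwartz et al. (2010)).

**Lemma 5** *If $Q$ is positive definite, then*

$$q(x^{k+1})-v(P_t)\le\frac{4K}{\alpha}\lambda_k^2+d_k^2,\qquad q(x^{k+1})-q^\circ\le\frac n\alpha\lambda_k^2.\tag{6}$$

*Proof.* Let $y$ solve $(P_t)$, and put $r=\|y-x^{k+1}\|_Q$. The $i$th summand of $E(y,\xi^k)$ is at most $2|y_i-x_i^k|$, because it vanishes at $x_i^k$. It is zero unless $\xi_i^k\ne0$ or $|y_i|>t$. Since $x^k,y\in F_t$, there are at most $2K$ such indices. Therefore

$$U(y,\xi^k)-tK\le E(y,\xi^k)\le\sqrt{8K/\alpha}\,(r+d_k).$$

With $s=\lambda_k\sqrt{8K/\alpha}$, inequality (3) gives $q(x^{k+1})-q(y)\le s(r+d_k)-r^2\le s^2/2+d_k^2$. This is the first bound.

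Now let $y$ minimize $q$ over $X$, and define $r$ in the same way. By (2), (3) and the Lipschitz property of $U$,

$$q(x^{k+1})-q^\circ\le2\lambda_k\|y-x^{k+1}\|_1-r^2\le2\lambda_k\sqrt{n/\alpha}\,r-r^2\le n\lambda_k^2/\alpha.\qquad□$$

We can now prove the main result.

**Theorem 1** *Let Assumption 1 hold and let $0<\delta\le\Delta$. If Algorithm 1 or 2 generates an iterate $x^N$ with $q(x^N)\ge q^\circ+\delta$, then*

$$N\le2B+\frac{B^2\Delta}{\alpha t^2}+5BC\kappa K\ln\frac{C\kappa n\Delta}{\delta}.\tag{7}$$

*Proof.* Divide the first $B\lfloor N/B\rfloor$ iterations into phases of length $B$. At most $B\Delta/(\alpha t^2)$ phases lower $q$ by $\alpha t^2/B$ or more. Let $p$ be the number of other phases.

Consider one of these, starting at $x^a$, with decrease $\Gamma$ and smallest multiplier $\lambda=\lambda_k$. Lemma 4 gives $\lambda^2\le C\beta\Gamma$. Write $G_j=q(x^j)-v(P_t)$, which is nonincreasing in $j$ and lies in $[0,\Delta]$. By (4) and the first bound in (6),

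$$G_a\le\Gamma+G_{k+1}\le(2+4C\kappa K)\Gamma\le5C\kappa K\,\Gamma.$$

So the phase multiplies $G$ by at most $1-1/(5C\kappa K)$.

The second bound in (6) gives $\lambda^2\ge\alpha\delta/n$, whence $G_a\ge\Gamma\ge\delta/(C\kappa n)$. If $p\ge1$, applying this to the last such phase yields

$$\frac{\delta}{C\kappa n}\le\Delta\exp\Big(-\frac{p-1}{5C\kappa K}\Big).$$

Thus $p\le1+5C\kappa K\ln(C\kappa n\Delta/\delta)$. Since $N\le B(1+p+B\Delta/(\alpha t^2))$, (7) follows. □

Given $\Delta$ and $\delta$, the bound depends on $A$ and $b$ only through the rank of $A$. For example, in mean-variance portfolio selection we have $c=0$ and $0\le x\le u$, with the budget constraint $e^Tx=1$ and one return constraint. Then $m\le2$ and $\Delta\le\beta$. If $Q$ is positive definite and $t\le\min_iu_i/2$, the bound is $O(\kappa t^{-2}+\kappa K\log(\kappa n\beta/\delta))$.

Subset selection and compressed sensing have no linear constraints, but $Q$ may be singular. The next theorem covers this case.

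**Theorem 2** *Let $X=\Re^n$, $Q\ne0$ and $0<\delta\le\Delta$. Let $\alpha^+$ be the smallest positive eigenvalue of $Q$, and let $\kappa^+=\|Q\|_2/\alpha^+$. If Algorithm 2 generates $x^N$ with $q(x^N)\ge q^\circ+\delta$, then, for every $t>0$,*

$$N\le K+1+8n\kappa^+\ln(\Delta/\delta).\tag{8}$$

*Proof.* Fix $0\le k\le N-2$. Let $z_i=\xi_i^{k+1}$ if $\xi_i^{k+1}\ne\xi_i^k$, and $z_i=0$ otherwise. Put $p_k=\|z\|_0$.

If $z_i\ne0$, then $x_i^{k+1}$ has sign $z_i$, and (2) gives $z_i\nabla_iq(x^{k+1})=-\lambda_k(1-z_i\xi_i^k)\le-\lambda_k$. The function $U(\cdot,\xi^{k+1})$ is constant on the ray $x^{k+1}+sz$, $s\ge0$, so this ray is feasible for $(CP(\xi^{k+1}))$. Taking $s=\lambda_k/(2\|Q\|_2)$ gives

$$q(x^{k+1})-q(x^{k+2})\ge p_k\lambda_k^2/(4\|Q\|_2).$$

By (2), $\|\nabla q(x^{k+1})\|_\infty\le2\lambda_k$. Hence $q(x^{k+1})-q^\circ\le\|\nabla q(x^{k+1})\|_2^2/(4\alpha^+)\le n\lambda_k^2/\alpha^+$. The step therefore multiplies $q-q^\circ$ by at most $\exp(-p_k/(4n\kappa^+))$, so $p:=\sum_kp_k\le4n\kappa^+\ln(\Delta/\delta)$.

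The support of $\xi^k$ initially has size at most $K$. It grows by at most $p_k$ in step $k$, and it shrinks when $p_k=0$ because $\xi^{k+1}\ne\xi^k$. So at most $K+p$ indices have $p_k=0$, and at most $p$ have $p_k>0$. Thus $N-1\le K+2p$. □

Let $\delta_0$ be the smallest positive number among $\Delta$ and the values $v(CP(\xi))-q^\circ$ for $\xi\in\{0,\pm\frac12,\pm1\}^n$. By Lemma 1, $\delta_0\ge v(P_t)-q^\circ$.

**Corollary 1** *In the settings of Theorems 1 and 2, the index of the final iterate exceeds the respective bound (7) or (8), taken at $\delta=\delta_0$, by at most one. If the data, including $t$ and $x^0$, are rational of total size $L$, then:*

(i) *under Assumption 1, Algorithm 1 finds an exact KKT point, and Algorithm 2 an exact local minimizer, of $(P_t)$ in time polynomial in $L$, $2^m$, $\kappa$ and $\Delta/(\alpha t^2)$;*

(ii) *if $X=\Re^n$, Algorithm 2 finds an exact local minimizer of $(P_t)$ in time polynomial in $L$ and $\kappa^+$.*

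*Proof.* Both methods stop on reaching the value $q^\circ$, so every iterate before the last has value at least $q^\circ+\delta_0$. This proves the first assertion.

A feasible rational convex quadratic program that is bounded below can be solved exactly in polynomial time (Kozlov et al. (1980)). Each $(CP(\xi))$ with half-integral $\xi$ has size polynomial in $L$. Consequently each subproblem takes polynomial time, all the finite values defining $\delta_0$ have polynomial size, and $\ln(\Delta/\delta_0)$ is polynomial in $L$. □

### 3.3 General Polytopes

We now drop Assumption 1 and measure accuracy by a backward error. Let $0<\varepsilon\le\frac14$. Call $x\in F_t$ an *$\varepsilon$-local minimizer* if it is a local minimizer of $q$ on

$$\Big\{y\in X\ \Big|\ \sum_i\min\{\tau_i,|y_i|\}\le\rho\Big\}$$

for some $\tau$ and $\rho$ with

$$\|\tau-te\|_1\le\varepsilon t,\qquad|\rho-tK|\le\varepsilon t.\tag{9}$$

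Call $x\in F_t$ an *$(\varepsilon,\delta)$-solution* if it is an $\varepsilon$-local minimizer or $q(x)\le v(P_t)+\delta$. The contraction in the next proof resembles that of Kitahara and Mizuno (2013) for the simplex method.

**Theorem 3** *Let $X$ have $\ell_1$-diameter at most $D$, and let $0<\delta\le\Delta$. Some iterate $x^k$ of Algorithm 2 with*

$$k\le2+\frac{2D}{\varepsilon t}\ln\frac\Delta\delta$$

*is an $(\varepsilon,\delta)$-solution.*

*Proof.* The final iterate is an $\varepsilon$-local minimizer by Lemma 3. Consider a nonfinal iterate $x=x^k$ with $k\ge1$. Put $\xi=\xi^{k-1}$ and $S=\{i\mid\xi_i\ne0\}$.

Suppose that $E(x,\xi)<\varepsilon t$. Then $\xi_ix_i>0$ on $S$, since otherwise a summand of (1) would be at least $t$. Hence

$$E(x,\xi)=\sum_{i\in S}(t-|x_i|)^++\sum_{i\notin S}(|x_i|-t)^+.$$

Let $\gamma=(\varepsilon t-E(x,\xi))/n$. Set $\tau_i=\min\{t,|x_i|\}-\gamma$ on $S$ and $\tau_i=\max\{t,|x_i|\}+\gamma$ off $S$, and set $\rho=tK-\sum_{i\in S}(t-\tau_i)$. Then (9) holds, and for $y$ near $x$,

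$$\sum_i\min\{\tau_i,|y_i|\}-\rho=U(y,\xi)-tK.$$

As $x$ solves $(CP(\xi))$, it is an $\varepsilon$-local minimizer.

Suppose instead that $E(x,\xi)\ge\varepsilon t$. Then $U(x,\xi^k)=t\phi(x,t)\le tK-\varepsilon t$. Let $y$ minimize $q$ over $X$, and let $\theta=\min\{1,\varepsilon t/(2D)\}$. The point $x+\theta(y-x)$ is feasible for $(CP(\xi^k))$. By convexity,

$$q(x^{k+1})-q^\circ\le\exp\big(-\varepsilon t/(2D)\big)\,(q(x^k)-q^\circ).$$

After $\lceil(2D/(\varepsilon t))\ln(\Delta/\delta)\rceil$ such steps, the gap is at most $\delta$. □

## 4. Lower Bounds

In this section, we ask whether other convex subproblems could do better. A *method* is given $q$, $K$, $t$ and $x^0$, and learns about $X$ only through queries. A query consists of any convex function $h:\Re^n\to\Re$ and any polyhedron $\Pi$. The oracle returns a minimizer of $h$ over $X\cap\Pi$, or reports that this set is empty.

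Methods may be randomized and may compute without limit between queries. They must succeed with probability at least $\frac12$ whichever minimizers the oracle returns. The model includes both algorithms above, as well as proximal, penalty, projection and reweighted $\ell_1$ steps.

**Theorem 4** *There are absolute constants $c_1,c_2,c_3>0$ with the following properties.*

(i) *Let $0<\varepsilon\le\frac14$, $0<\delta\le\bar\Delta/64$ and $D\ge2t$. Put $Z=\frac{D}{\varepsilon t}\ln(\bar\Delta/\delta)$, and assume $D/t\ge c_1\ln^2Z$. Any method that finds an $(\varepsilon,\delta)$-solution of all instances with $Q=0$, $\Delta\le\bar\Delta$ and $\ell_1$-diameter at most $D$ needs $c_2Z/\ln^3Z-1$ queries in the worst case.*

(ii) *For infinitely many $n$, consider the $n$-variable instances with $Q=I$, $t=1$, $\Delta\le1$ and bounded $X$. Any method that finds a local minimizer of $(P_t)$, or a point of $F_t$ with value at most $v(P_t)+\Delta/20$, needs $2^{c_3n}$ queries in the worst case.*

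In (ii) we have $m\le n$, $\kappa=1$ and $\Delta/(\alpha t^2)\le1$. Thus no method in this model attains the guarantee of Algorithm 2 in Theorem 1 with $2^{o(m)}$ in place of $2^{O(m)}$.

The proof hides a long random path, as in lower bounds for discrete local search (Aldous (1983)). Here the path must also be hidden from global convex minimization. We achieve this by surrounding it with dense points that violate the sparsity constraint.

### 4.1 The Hard Instances

Let $t=1$ and $0<\varepsilon\le\frac14$. Choose integers $N\ge1$ and $\nu\ge24\ln(N+26)$, and a real number $R\ge116\nu$. Put

$$K=29\nu,\qquad n=216\nu+2,\qquad\theta=10\varepsilon\nu/R,\qquad f_k=(1-\theta)^k.$$

Then $R\ge4K$ and $\theta\le\frac12$. The coordinates consist of 50 groups of $\nu$ pairs, then $4K$ *filler* coordinates, and then two last coordinates. Groups are numbered modulo 50. The objective is $q(x)=2x_{n-1}$.

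For $0\le k\le N$, $z=(z^0,\dots,z^{25})\in[-1,1]^{26\nu}$ and $s\in\{0,2K\}$, define $w(k,z,s)\in\Re_+^n$ as follows.

- For $0\le r\le25$, pair $i$ of group $k+r$ equals $\frac{\gamma_r}2(1+z_i^r,\,1-z_i^r)$, where $\gamma_0=1-2\varepsilon$, $\gamma_1=\dots=\gamma_{24}=8R$ and $\gamma_{25}=1+2\varepsilon$. The other groups are zero.
- Every filler coordinate equals $s/(4K)$.
- The last two coordinates are $f/2$ and $(1-f)/2$, where $f=f_k(1-s/R)$.

Thus $w$ is affine in $z$, and $q(w(k,z,s))=f_k(1-s/R)\in[f_k/2,f_k]$.

Let $\sigma^0,\dots,\sigma^{N+25}$ be independent and uniform in $\{\pm1\}^\nu$. Let $I_j$ contain, from pair $i$ of group $j$, the first coordinate if $\sigma_i^j=1$ and the second otherwise. The *path points* are

$$p(k,s)=w\big(k,(\sigma^k,\dots,\sigma^{k+25}),s\big).$$

On the paired coordinates, $p(k,s)$ equals $1-2\varepsilon$ on $I_k$, $8R$ on $I_{k+1},\dots,I_{k+24}$, $1+2\varepsilon$ on $I_{k+25}$, and zero elsewhere. The *decoys* are all points $w(k,z,s)$ with

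$$z\in Y:=\{z\mid\|z\|_\infty\le1,\ \|z\|_1\le26\nu/4\}.$$

We call path points and decoys *generators*. Let $X_j$ be the convex hull of all decoys and of the path points with $k\le j$. The instance has the polytope $X=X_N$ and starts at $x^0=p(0,0)$. Every $p(k,0)$ belongs to $F_1$, so $\Delta\le1$ and $v(P_1)\le f_N$. Every generator has $\ell_1$-norm at most $200\nu R$.

Call a coordinate of a generator *heavy* if it is at least $2R$. For $z\in Y$, at most $13\nu$ entries exceed $\frac12$ in magnitude. Hence a decoy has at least $48\nu-13\nu>K$ heavy coordinates.

Let $\mathcal E$ be the event that $|I_j\cap I_{j'}|\le3\nu/4$ whenever $j\ne j'$. By Hoeffding's inequality, it fails with probability at most $\frac12(N+26)^2\exp(-\nu/8)<\frac1{50}$. On $\mathcal E$, two path points whose indices differ by at least 24 together have at least $48\nu-18\nu>K$ distinct heavy coordinates.

**Lemma 6** *Suppose that $\mathcal E$ holds, $j<N$ and $x\in X_j$.*

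(i) *Let $\tau,\rho$ satisfy (9). Put $S=\{i\mid x_i>\tau_i\}$ and $W(y)=\sum_{i\in S}\tau_i+\sum_{i\notin S}y_i$. Then $x$ does not solve $\min\{q(y)\mid y\in X,\ W(y)\le\rho\}$. In particular, $x$ is not an $\varepsilon$-local minimizer.*

(ii) *If $x\in F_1$, then $q(x)\ge f_j/4$.*

*Proof.* (i) On $X$ we have $W(y)\ge\sum_i\min\{\tau_i,y_i\}$, with equality at $x$. A local minimizer for $(\tau,\rho)$ therefore solves the stated linear program, so it suffices to prove the first assertion.

Suppose that $x$ solves it. There is $\lambda\ge0$ such that $x$ minimizes $\mathcal L=q+\lambda W$ over $X$ and $\lambda(W(x)-\rho)=0$. Write $x$ as a convex combination of generators of $X_j$, and call those with positive weight *used*. Every used generator minimizes $\mathcal L$ over $X$.

From $|S|-\varepsilon\le W(x)\le K+\varepsilon$ we get $|S|\le K$. A generator with $W<2R$ has all its heavy coordinates in $S$, so it is a path point. The unpaired coordinates are at most $\frac12$ and lie outside $S$. They contribute $s+\frac12$ to $W$ at a generator. Thus

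$$\mathcal L(p(k,2K))-\mathcal L(p(k,0))=2K(\lambda-f_k/R).\tag{10}$$

Some used generator has $W\le\rho<2K$, so it has the form $p(k,0)$. By (10), $\lambda\ge f_k/R>0$. Every used generator $y$ satisfies $\lambda W(y)\le\mathcal L(y)\le f_k+\lambda\rho$, and hence $W(y)\le R+\rho<2R$. All used generators are therefore path points whose heavy coordinates lie in $S$.

Let $a$ and $a'$ be their smallest and largest indices. By $\mathcal E$, $a'\le a+23$. The sets $I_r$ with $a\le r\le a+49$ are disjoint. On $I_a$ the entries of $x$ are at most $1-2\varepsilon$, so $I_a\cap S=\emptyset$. The sets $I_{a+1},\dots,I_{a+24}$ lie in $S$. So does $I_{a+25}$: it is heavy for index $a'$ if $a'>a$, and $x$ equals $1+2\varepsilon$ on it if $a'=a$.

Choose $s$ such that $p(a,s)$ is used. Since $a<N$, the point $p(a+1,s)$ belongs to $X$, and

$$\begin{aligned}q(p(a+1,s))-q(p(a,s))&\le-\theta f_a/2=-5\varepsilon\nu f_a/R,\\ W(p(a+1,s))-W(p(a,s))&=(1+2\varepsilon)|I_{a+26}\setminus S|-(1-2\varepsilon)\nu\le4\varepsilon\nu.\end{aligned}\tag{11}$$

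If $a'\ge a+2$, then $I_{a+26}$ is heavy for index $a'$ and lies in $S$. Both differences in (11) are then negative, which contradicts the minimality of $\mathcal L(p(a,s))$.

If $a'\le a+1$, then $S\subseteq I_{a+1}\cup\dots\cup I_{a+26}$. For $k\in\{a,a+1\}$,

$$W(p(k,0))\le26\nu+\varepsilon+(1+2\varepsilon)\nu+\tfrac12<\rho.$$

As $\lambda>0$, we have $W(x)=\rho$, so some $p(k,2K)$ is used. Now (10) gives $\lambda\le f_k/R\le f_a/R$. By (11), $\mathcal L(p(a+1,s))<\mathcal L(p(a,s))$, again a contradiction.

(ii) Define $S$ and $W$ with $\tau=e$. Then $|S|\le W(x)\le K$, so every decoy has $W\ge2R\ge8K$. Decoys thus carry weight at most $\frac18$ in a representation of $x$. They have $q\ge0$, while the path points of $X_j$ have $q\ge f_j/2$. □

### 4.2 Progress of a Single Query

**Lemma 7** *There is an oracle, independent of the method, with the following property. Suppose that a deterministic method makes at most $T$ queries and $j^*:=25(n+1)(T+1)<N$. With probability at least $0.9$, the event $\mathcal E$ holds and the output lies in $X_{j^*}$ or outside $X$.*

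*Proof.* We first recall a standard estimate (see Montgomery-Smith (1990)). Let $d=26\nu$, and let $\sigma$ be uniform in $\{\pm1\}^d$. For each fixed $\pi\in\Re^d$,

$$\Pr\Big[\pi^T\sigma>\max_{z\in Y}\pi^Tz\Big]\le\exp(-d/32).\tag{12}$$

Indeed, $Y$ contains the intersection of $[-1,1]^d$ with the Euclidean ball of radius $\sqrt d/4$. By duality, the maximum is at least $\|\pi'\|_1+\sqrt d\,\|\pi''\|_2/4$ for some splitting $\pi=\pi'+\pi''$. Hoeffding's inequality for $(\pi'')^T\sigma$ gives (12).

We may assume that exactly $T$ queries are made. Regard the output $x$ as query $T+1$, with $h=0$ and $\Pi=\{x\}$. Let $a_r=25(n+1)r$. In the *ideal run*, query $r$ is answered for $X_{a_r}$ instead of $X$, using the minimizer of least Euclidean norm. The actual oracle gives this answer whenever it is correct for $X$, and some correct answer otherwise.

In the ideal run, query $r$, say $(h,\Pi)$, depends only on $\sigma^0,\dots,\sigma^{a_{r-1}+25}$. For each $j$ with $a_{r-1}\le j\le a_r$, there is a set $H_{r,j}\supseteq X_j$, defined by one linear inequality, such that

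$$\inf_{H_{r,j}\cap\Pi}h=\inf_{X_j\cap\Pi}h.\tag{13}$$

If $X_j\cap\Pi=\emptyset$, this follows by strict separation. Otherwise a minimizer $y$ satisfies $0\in\partial h(y)+N_\Pi(y)+\pi$ for some $\pi\in N_{X_j}(y)$, and we take $\{x\mid\pi^Tx\le\pi^Ty\}$.

Choose $H_{r,j}$ as a function of $\sigma^0,\dots,\sigma^{j+25}$. It is then independent of $p(k,s)$ for $k\ge j+26$, and it contains $w(k,z,s)$ for all $z\in Y$. By (12) and a union bound,

$$p(k,s)\in H_{r,j}\quad\text{for all such }r,\ j,\ k,\ s\tag{14}$$

except with probability at most $2(N+1)^3\exp(-13\nu/16)<\frac1{50}$.

Assume (14). We show that every ideal answer is correct for $X$. This is clear if $X\cap\Pi=\emptyset$. Otherwise let $y$ minimize $h$ over $X\cap\Pi$. By Carathéodory's theorem, $y$ is a convex combination of at most $n+1$ generators.

Consider the $n+2$ disjoint windows $\{j+1,\dots,j+25\}$ with $j=a_{r-1}+25i$ and $0\le i\le n+1$. One of them contains no index of a path point in this combination. For that $j$, (14) gives $y\in H_{r,j}$. By (13), the minimum over $X\cap\Pi$ is already attained in $X_j\subseteq X_{a_r}$.

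The actual and ideal runs therefore coincide. Correctness of the last answer means that the output belongs to $X$ only if it belongs to $X_{j^*}$. □

*Proof of Theorem 4.* By averaging over the coins of a randomized method, the conclusion of Lemma 7 holds with probability at least $0.9$ on some fixed instance satisfying $\mathcal E$. It thus suffices to show that $X_{j^*}$ contains no acceptable output.

(i) By scaling, assume $t=\bar\Delta=1$. Take $N=\lceil Z\rceil$, $\nu=\lceil24\ln(N+26)\rceil$ and $R=D/(400\nu)$. If $c_1$ is large enough, then $R\ge116\nu$. The diameter of $X$ is at most $D$. Also $\theta=4000\varepsilon\nu^2/D$, so $v(P_1)\le f_N\le\delta$.

By Lemma 6, an $(\varepsilon,\delta)$-solution in $X_j$ with $j<N$ requires $f_j\le8\delta$. Since $f_j\ge\exp(-2\theta j)$ and $\delta\le1/64$, this implies

$$j\ge\frac{\ln(1/\delta)}{4\theta}=\frac{Z}{16000\nu^2}.$$

The right side is less than $N$. A successful method must therefore have $25(n+1)(T+1)\ge Z/(16000\nu^2)$. As $n$ and $\nu$ are $O(\ln Z)$, (i) follows.

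(ii) For large $\nu$, take $N=\lfloor\exp(\nu/24)\rfloor-26$, $R=116\nu$ and $\varepsilon=116/N$. Then $\theta=10/N$ and $v(P_1)\le\exp(-10)$. For $j\le N/20$ we have $f_j\ge\frac12$, so $q\ge\frac18$ on $X_j\cap F_1$.

For small $\eta>0$, map $X$ into $\Re^{n+1}$ by

$$y\mapsto x=\big(e+\eta(y-e),\ \eta(n-K)\big).$$

Then $\phi(x,1)=n+\eta(\phi(y,1)-K)$. With cardinality bound $n$, the new feasible set is exactly the image of $F_1$, and queries transfer through this injective affine map. Give the new instance the objective

$$\|x-(e,\eta(n-K))\|_2^2+\eta q(y)=\eta\big(q(y)+\eta\|y-e\|_2^2\big).$$

Up to an additive constant, it has the required form with $Q=I$.

A local minimizer of the new instance corresponds to a point $y$ that minimizes $q+\eta\|\cdot-e\|_2^2$ over the polytope $X\cap\{W\le K\}$, where $W$ is defined at $y$ with $\tau=e$. A linear function on a polytope grows at least proportionally to the distance from its set of minimizers, whereas the added term is $O(\eta)$-Lipschitz. Hence, for small $\eta$, $y$ also minimizes $q$ on this polytope (cf. Mangasarian and Meyer (1979)). There are finitely many sign choices and sets $S$, so one $\eta$ works for all of them. Lemma 6(i) now excludes $y\in X_j$ for $j<N$.

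Decrease $\eta$ so that $\eta\le\frac12$ and $\eta\|y-e\|_2^2\le0.01$ on every possible $X$. The new instance has $\Delta\le1.01\eta\le1$. Its optimal value plus $\Delta/20$ is at most $\eta(\exp(-10)+0.01+0.051)<\eta/8$. Thus no acceptable output comes from $X_j$ with $j\le N/20$. It follows that $T+1>N/(500(n+1))$, which is exponential in the dimension. □

## 5. Concluding Remarks

We have strengthened the convergence theorem of Zheng et al. (2012) to explicit bounds for exact termination. For rational data under Assumption 1, their basic method runs in polynomial time when $m=O(\log n)$ and both $\kappa$ and $\Delta/(\alpha t^2)$ are polynomially bounded. A small refinement finds an exact local minimizer within the same bound. For general polytopes, that refinement is optimal up to a polylogarithmic factor in the model and parameter range of Theorem 4.

Like the theorem they strengthen, these results concern $(P_t)$. A local minimizer of $(P_t)$ with at most $K$ nonzero entries is a local minimizer of $(P)$, but the output need not be that sparse. The lower bounds count oracle calls and make no claim about polytopes with short explicit descriptions. We do not know whether the polynomial dependence on $1/t$ in (7) can be removed for fixed $m$.

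## References

Aldous, D. 1983. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability* **11** 403–413.

Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74** 97–114.

Bienstock, D. 1996. Computational study of a family of mixed-integer quadratic programming problems. *Mathematical Programming* **74** 121–140.

Boob, D., Q. Deng, G. Lan, Y. Wang. 2020. A feasible level proximal point method for nonconvex sparse constrained optimization. ArXiv:2010.12169.

Burdakov, O. P., C. Kanzow, A. Schwartz. 2016. Mathematical programs with cardinality constraints: Reformulation by complementarity-type conditions and a regularization method. *SIAM Journal on Optimization* **26** 397–425.

Gómez, A., Z. He, J.-S. Pang. 2023. Linear-step solvability of some folded concave and singly-parametric sparse optimization problems. *Mathematical Programming* **198** 1339–1380.

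Gotoh, J., A. Takeda, K. Tono. 2018. DC formulations and algorithms for sparse optimization problems. *Mathematical Programming* **169** 141–176.

He, Z., S. Han, A. Gómez, Y. Cui, J.-S. Pang. 2024. Comparing solution paths of sparse quadratic minimization with a Stieltjes matrix. *Mathematical Programming* **204** 517–566.

Jiang, Z., B. Wu, Q. Hu. 2019. Optimality conditions for cardinality-constrained programs and a SCA method. ArXiv:1906.00504.

Kitahara, T., S. Mizuno. 2013. A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming* **137** 579–586.

Kozlov, M. K., S. P. Tarasov, L. G. Khachiyan. 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* **20**(5) 223–228.

Le Thi, H. A., T. Pham Dinh, H. M. Le, X. T. Vo. 2015. DC approximation approaches for sparse optimization. *European Journal of Operational Research* **244** 26–46.

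Mangasarian, O. L., R. R. Meyer. 1979. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization* **17** 745–752.

Montgomery-Smith, S. J. 1990. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* **109** 517–522.

Odlyzko, A. M. 1988. On subspaces spanned by random selections of $\pm1$ vectors. *Journal of Combinatorial Theory, Series A* **47** 124–133.

Pang, J.-S., M. Razaviyayn, A. Alvarado. 2017. Computing B-stationary points of nonsmooth DC programs. *Mathematics of Operations Research* **42** 95–118.

Pham Dinh, T., H. A. Le Thi. 1997. Convex analysis approach to DC programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica* **22** 289–355.

Shalev-Shwartz, S., N. Srebro, T. Zhang. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* **20** 2807–2832.

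Yu, P., T. K. Pong, Z. Lu. 2021. Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems. *SIAM Journal on Optimization* **31** 2024–2054.

Yurtsever, A., S. Sra. 2022. CCCP is Frank-Wolfe in disguise. ArXiv:2206.12014.

Zhang, T. 2010. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research* **11** 1081–1107.

Zheng, X., X. Sun, D. Li, J. Sun. 2012. Successive convex approximations to cardinality-constrained quadratic programs: A DC approach. Preprint, optimization-online.org/2012/04/3423.

Zheng, X., X. Sun, D. Li, J. Sun. 2014. Successive convex approximations to cardinality-constrained convex programs: A piecewise-linear DC approach. *Computational Optimization and Applications* **59** 379–397.
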